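# Aggregating Adaptive Conformal Predictions for Time Series: An Efficiency Formula and Its Optimality at Small Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

AgACI averages copies of Adaptive Conformal Inference (ACI) run with different learning rates. Zaffran et al. (2022), who introduced it, asked how its efficiency relates to that of these experts. We answer to first order in the learning rates, for a fixed calibration quantile function and bounded scores with smooth conditional laws and moderate fluctuations. The interval score of a fixed weighted combination is an explicit quadratic form, determined by the experts' own interval scores, their rates and one scale factor. Neither stationarity nor a model of the dependence is needed. The formula gives conditions under which AgACI beats all its experts. A variant with signed weights and long-run coverage attains the minimum of the form, and no procedure has a better first-order guarantee in terms of the differences between the experts' performances.

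We then let the conditional quantile follow a small, slow stationary drift. For a Gaussian drift, the least excess interval score achievable from coverage feedback is a Szegő integral of the spectrum. On fine grids, signed weights approach it for every spectrum. Convex weights, with which AgACI competes, approach it exactly when the covariance is completely monotone. For shift drifts and a decreasing score density, the optimality results extend to average length among valid procedures.

## 1 Introduction

The size of forecast errors changes over time, so prediction intervals have to be recalibrated as data arrive. ACI (Gibbs and Candès, 2021) raises its quantile level after a miss and lowers it after a hit. Its long-run miss frequency equals the target $\alpha$ for every positive learning rate, so the rate has to be chosen on grounds of *efficiency*. Zaffran et al. (2022) computed the first-order cost of the rate in the absence of temporal dependence, and observed that dependence can turn this cost into a gain. They proposed AgACI, which learns a convex combination of ACI experts with different rates. They left open how its efficiency compares with that of the experts.

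Later methods for adapting the rate come with regret or coverage bounds (Bhatnagar et al., 2023; Gibbs and Candès, 2024; Liu et al., 2026). Srinivas (2025) compares length with that of the best fixed interval, and Liang et al. (2026) obtain minimax rates for independent data under drift. Li et al. (2026) expand the bias of a single quantile recursion under dependence. To our knowledge, none of these works determines what is gained by averaging learning rates, or whether another method could gain more.

The closest results come from adaptive filtering. Arenas-García et al. (2006) and Kozat et al. (2010) analyse combinations of linear filters, and show that a combination can outperform its components. The cross-errors of the filters are computed there from a model of the target, typically a constant or a random walk. For a random walk, a combination of two least-mean-squares filters cannot beat the optimally tuned one (Arenas-García et al., 2016).

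Our starting point is that no model of the target is needed. Two ACI experts react to the same data, and the unknown target cancels from the dynamics of their difference. Their mean squared disagreement can therefore be read from their performances.

**Contributions.** The efficiency results below hold for a fixed calibration quantile function and small learning rates.

- For smooth conditional laws with moderate fluctuations, we express the interval score of any fixed combination through those of the experts. If the grid contains the rate $0$ and a positive rate is best, AgACI beats every expert by a first-order margin (Section 3).
- We show that, with signed weights, the resulting guarantee is unimprovable at every non-degenerate profile of expert performances (Section 4.1).
- For a small, slow stationary drift, we identify the optimal constant, the lower bound being for Gaussian drifts. We characterise the covariances for which convex weights reach it. They include autoregressive and long-memory examples (Section 4.2).
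- For shift drifts and a decreasing score density, we transfer the optimality results to average length under a validity constraint (Section 4.3).

## 2 Setting: AgACI for time series

The scores $S_t=|y_t-\hat\mu_t(x_t)|$ take values in $(0,B]$ and are adapted to a filtration $(\mathcal G_t)$. Write $\mathbb E_t$ for the expectation given $\mathcal G_{t-1}$, and $F_t$ for the corresponding distribution function of $S_t$. A *procedure* is a predictable sequence of thresholds $\hat q_t$. It outputs $[\hat\mu_t(x_t)\pm\hat q_t]$ and misses when $S_t>\hat q_t$. Put $\theta^*=1-\alpha$ and $\sigma^2=\alpha(1-\alpha)$, with $0<\alpha<1$.

**Experts.** As in the theory of Zaffran et al. (2022), the calibration set is represented by a fixed non-decreasing function $Q$. We take $Q=0$ on $(-\infty,0]$ and $Q=B$ on $[1,\infty)$, which truncates infinite intervals. Fix $K\ge2$ and $0\le g_1<\dots<g_K$, and let $\gamma_k=\gamma g_k$ with $\gamma$ small. Expert $k$ starts from $\theta_{t,k}=\theta^*$ at $t=1$ and follows
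$$
q_{t,k}=Q(\theta_{t,k}),\qquad u_{t,k}=\mathbf 1\{S_t>q_{t,k}\}-\alpha,\qquad \theta_{t+1,k}=\theta_{t,k}+\gamma_k u_{t,k}.
$$
This is ACI with effective miscoverage level $1-\theta_{t,k}$. The level stays in $[-\gamma_k,1+\gamma_k]$. We write $q_t=(q_{t,k})_{k\le K}$.

**How efficiency is measured.** AgACI learns its weights from the pinball loss. Up to a term free of $q$, this loss is
$$
\ell_t(q)=\alpha q+(S_t-q)_+ .
$$
It is also $\alpha/2$ times the interval score, which adds to the length a penalty for misses. Length itself is treated in Section 4.3. For a horizon $T$, let $\langle Y_t\rangle=T^{-1}\sum_{t\le T}\mathbb EY_t$ and
$$
R(\hat q)=\langle\ell_t(\hat q_t)\rangle,\qquad R_k=\langle\ell_t(q_{t,k})\rangle,\qquad R(w)=\langle\ell_t(w\cdot q_t)\rangle .
$$
Implicit constants, and constants $c,c'>0$, may depend on $\alpha$, $Q$, $g$, the weight set and the fixed quantities in the assumptions. They never depend on $\gamma$, $t$ or $T$.

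**Aggregation.** Let $W$ be a compact convex subset of $\{w:\sum_k w_k=1\}$. We use any online rule with values $w_t\in W$ whose worst-case regret on bounded linear losses is $o(T)$. Examples are Bernstein Online Aggregation on the simplex (Wintenberger, 2017) and projected gradient descent (Zinkevich, 2003). Set
$$
\hat q_t=w_t\cdot q_t+d_t,\qquad \hat u_t=\mathbf 1\{S_t>\hat q_t\}-\alpha,
$$
and give the rule the loss $w\mapsto-\hat u_t\,w\cdot q_t$. We consider two versions.

- *AgACI:* $W$ is the simplex and $d_t=0$.
- *Calibrated AgACI:* $W$ may contain signed weights, $d_1=0$ and $d_{t+1}=d_t+\hat u_t/\sqrt t$.

The offset $d_t$ is the decaying-step correction of Angelopoulos et al. (2024), added to a forecast as in Angelopoulos et al. (2023). The next statement follows from standard arguments.

**Proposition 2.1.** *Both versions satisfy $R(\hat q)\le\min_{w\in W}R(w)+o(1)$ as $T\to\infty$. Calibrated AgACI is valid: $T^{-1}\sum_{t\le T}\hat u_t=O(T^{-1/2})$ on every score sequence in $(0,B]$.*

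The original AgACI aggregates the two endpoints separately. If the residual is conditionally symmetric, an endpoint at distance $q\ge0$ contributes $\mathbb E_t\ell_t(q)/2$ to the conditional expected loss. Our upper bounds for AgACI then cover that implementation as well.

## 3 Impact of aggregation on efficiency

Given an interval $\Theta$ of levels, define
$$
\beta=\sigma^2\big\langle Q'(\theta_{t,K})\mathbf 1\{\theta_{t,K}\in\Theta\}\big\rangle,
\qquad
\delta_t=\sqrt\gamma+\max_{j,k}|\theta_{t,j}-\theta_{t,k}|+\mathbf 1\{\exists k:\theta_{t,k}\notin\Theta\}.
$$
The first is a scale factor, and the second measures the spread of the experts. Let $M$ be the matrix with $M_{kk}=R_k$ and, for $j\ne k$,
$$
M_{jk}=\frac{\gamma_jR_j+\gamma_kR_k-\frac\beta4(\gamma_j-\gamma_k)^2}{\gamma_j+\gamma_k}. \tag{1}
$$

**Theorem 3.1.** *Let $r,L>0$, and let $\Theta$ be a compact interval whose closed $r$-neighbourhood $\Theta_r$ lies in $(0,1)$. Assume that:*

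*(i) $Q$ is $\mathcal C^3$ with $Q'>0$ on $\Theta_r$;*

*(ii) on $Q(\Theta_r)$, each $F_t$ has a derivative $p_t$ that is $L$-Lipschitz and at most $L$.*

*Then, uniformly in $w\in W$,*
$$
R(w)=w^\top Mw+O\Big(\langle\delta_t^3\rangle+\frac1{\gamma T}\Big). \tag{2}
$$
*Moreover, $\langle\delta_t^3\rangle=O(\gamma^{3/2})$ if there are predictable levels $m_t$ such that:*

*(iii) $[m_t-r,m_t+r]\subset\Theta$, and $p_t\ge1/L$ on $Q([m_t-r,m_t+r])$;*

*(iv) for all $t$ and all $n\le\lceil1/\gamma\rceil$,*
$$
\|m_{t+n}-m_t\|_4+\gamma\Big\|\sum_{s=t}^{t+n-1}\big(\mathbf 1\{S_s>Q(m_s)\}-\alpha\big)\Big\|_4\le L\sqrt\gamma\,;
$$

*(v) $\|m_t-\theta^*\|_4\le L\sqrt\gamma$ for $t=1$, and for all $t$ if $g_1=0$.*

*Under (i)–(v), both versions of AgACI therefore satisfy, as $T\to\infty$,*
$$
R(\hat q)\le\min_{w\in W}w^\top Mw+O(\gamma^{3/2})+o(1). \tag{3}
$$

**Interpretation of the assumptions.** Condition (iv) is what we mean by moderate fluctuations. Over the memory $1/\gamma$ of the experts, some reference level moves by $O(\sqrt\gamma)$ and has coverage errors of central-limit size.

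One example is the clipped AR(1) process of Zaffran et al. (2022), with Gaussian innovations, any fixed coefficient and a large clipping level. Take for $Q$ the stationary quantile function of the scores, and $m_t=\theta^*$. The conditional densities are smooth and bounded below, and (iv) follows from uniform ergodicity.

One can also take $Q(m_t)$ to be the conditional quantile, so that the sum in (iv) is a martingale. With positive rates, this allows non-stationary scores whose quantile slowly travels distances of order one.

**Interpretation of the result.** Differences between experts are of order $\gamma$, and (2) is exact at this order. Apart from the scale $\beta$, the dependence enters only through $R_1,\dots,R_K$. The curve of performance against learning rate thus determines the performance of every fixed combination.

**Corollary 3.2.** *Assume (i)–(v). Let $j$ minimise $R_j$, let $k\neq j$, and put*
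$$
\Gamma=\frac{\frac\beta4(\gamma_j-\gamma_k)^2-\gamma_k(R_k-R_j)}{\gamma_j+\gamma_k}.
$$
*If $\Gamma>0$, AgACI satisfies*
$$
R(\hat q)\le R_j-\frac{\Gamma^2}{2\Gamma+R_k-R_j}+O(\gamma^{3/2})+o(1).
$$
*In particular, if $g_1=0$ and $j\ne1$, then $R(\hat q)\le\min_kR_k-c\gamma$ for small $\gamma$ and large $T$.*

Under these assumptions, whenever adaptation beats the static interval, averaging the learning rates beats the best of them.

## 4 Optimality of aggregation

**Approach.** An expert with rate of order $\gamma$ fluctuates by $\sqrt\gamma$ and remembers $1/\gamma$ steps. We study drifts of that amplitude and time scale, for which the costs of noise and of lag are comparable.

**Drift model.** Let $Q$ be continuous, and $\mathcal C^3$ with $Q'>0$ on $(0,1)$. Put $b=Q'(\theta^*)$ and
$$
S_t=Q(U_t)+b\,\tau(z_t)\,\chi(U_t). \tag{4}
$$
The ingredients are as follows.

- $U_t$ is $\mathcal G_t$-measurable, uniform on $(0,1)$ and independent of $\mathcal G_{t-1}$.
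- The drift $z_t$ is predictable, with $\sup_t\|z_t\|_4=O(\sqrt\gamma)$.
- $\chi$ is $\mathcal C^3$ with compact support in $(0,1)$, and $\chi(\theta^*)=1$. Near $\theta^*$, the choice $\chi=1$ gives a shift and $\chi=Q/Q(\theta^*)$ a change of scale.
- $\tau$ is a smooth $1$-Lipschitz truncation, equal to the identity near $0$. We take $\sup|\tau|$ small enough that $b\sup|\tau|\,|\chi'|\le Q'/2$.

The conditional $(1-\alpha)$-quantile is $q_t^*=Q(\theta^*)+b\tau(z_t)$. It minimises $\mathbb E_t\ell_t$, so the normalised excess score
$$
\mathcal E(\hat q)=\frac{2\,(R(\hat q)-R(q^*))}{b\sigma^2\gamma}
$$
is non-negative for every procedure. We define $\mathcal E_k$ and $\mathcal E(w)$ likewise. Limits in this section are taken as $T\to\infty$ and then $\gamma\to0$. Convergence means that the iterated upper and lower limits agree.

### 4.1 Arbitrary expert performances

For $\rho\in\mathbb R^K$, let $\Sigma_{kk}=\rho_k$ and
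$$
\Sigma_{jk}=\frac{g_j\rho_j+g_k\rho_k-\frac12(g_j-g_k)^2}{g_j+g_k}\qquad(j\ne k).
$$
This is (1) in units of $\beta\gamma/2$. The proof of Theorem 3.1 shows that $M$ is positive semidefinite on $\mathbf 1^\perp$, up to the remainder in (2). We call $\rho$ *non-degenerate* if $\Sigma$ is positive definite on $\mathbf 1^\perp$, and we then set
$$
\Psi(\rho)=\min\{w^\top\Sigma w:\ \mathbf 1^\top w=1\}.
$$
Adding a constant to all the $\rho_k$ adds the same constant to $\Psi$.

**Theorem 4.1.** *Assume that $\rho$ is non-degenerate, and let $\varepsilon>0$. In model (4), there are a drift $z_t$, which is a function of the past scores, and a number $a\in[\Psi(\rho)-\varepsilon,\Psi(\rho)]$ such that*
$$
\mathcal E_k\to\rho_k-a\quad\text{for all }k.
$$
*If $g_1=0$, one can take $a=\Psi(\rho)$.*

**Interpretation.** On this process, the differences between the experts are the prescribed ones. If $W$ contains the minimiser, bound (3) reads $\limsup\mathcal E\le\Psi(\rho)-a\le\varepsilon$. Every procedure has $\mathcal E\ge0$, even one that knows the law of the data.

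Hence any first-order guarantee on $\mathcal E-\mathcal E_K$ that is a continuous function of the differences between experts is at least $\Psi(\rho)-\rho_K$. Calibrated AgACI with signed weights attains this value.

### 4.2 Stationary drift

We now compare aggregation with other procedures on a given process. Let $(Z_s)_{s\in\mathbb R}$ be centred and strictly stationary, with a finite fourth moment and a continuous covariance
$$
C(s)=\int e^{i\omega s}\Big(\frac{f(\omega)}{2\pi}\,d\omega+\nu(d\omega)\Big),
$$
where $\nu$ is singular. Define
$$
\mathcal I=\frac1{2\pi}\int_{\mathbb R}\log\big(1+f(\omega)\big)\,d\omega .
$$
The covariance is *completely monotone* if $C(s)=\int_{[0,\infty)}e^{-\kappa|s|}\mu(d\kappa)$ for a finite positive measure $\mu$.

A procedure has *coverage feedback* if it observes $S_t$ only when $S_t$ falls between the smallest and the largest of $\hat q_t,q_{t,1},\dots,q_{t,K}$. Otherwise it learns only on which side $S_t$ fell. This class contains every method driven by its own misses and those of the experts, including both versions of AgACI.

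**Theorem 4.2.** *Assume model (4) with $z_t=\sigma\sqrt\gamma\,Z_{\gamma t}$, where $Z$ is $\mathcal G_0$-measurable and unobserved.*

*(a) Suppose that $Z$ is Gaussian. Every procedure with coverage feedback satisfies $\liminf\mathcal E\ge\mathcal I$. For each $\varepsilon>0$, there is also a function $\chi$, equal to $1$ near $\theta^*$, for which every procedure based on all past scores satisfies $\liminf\mathcal E\ge(1-\varepsilon)\mathcal I$. The procedures may be randomised and may know the model.*

*(b) For fixed weights, $\mathcal E(w)$ converges to a limit $\mathcal R(w)$ that depends only on $C$, the grid and the weights. Let $G_1\subset G_2\subset\cdots$ be finite grids that contain $0$ and whose union is dense in $[0,\infty)$. The infimum of $\mathcal R$ over signed weights on $G_n$ tends to $\mathcal I$.*

*(c) The minimum of $\mathcal R$ over convex weights on $G_n$ tends to $\mathcal I$ if and only if $C$ is completely monotone.*

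**Interpretation.** We draw four consequences.

1. Take a grid of rates containing $\gamma G_n$, and signed weights with $\|w\|_1\le n$. By Proposition 2.1, calibrated AgACI has $\limsup\mathcal E\le\mathcal I+\varepsilon$ for large $n$. It does not estimate the spectrum.
2. AgACI itself has this guarantee when $C$ is completely monotone. This covers AR(1) drifts, their superpositions, the long-memory covariances $(1+|s|)^{-a}$, and functions of reversible continuous-time Markov processes.
3. For $C(s)=ve^{-\kappa|s|}$, put $h=\sqrt{\kappa^2+2\kappa v}$. Then $\mathcal I=h-\kappa$, and it is attained by weights $\kappa/h$ and $1-\kappa/h$ on the rates $0$ and $h$. A single rate $g$ gives $g/2+v\kappa/(g+\kappa)$. If $0<v\le\kappa/2$, every positive rate is worse than the static interval, and yet this average is better than the static interval and reaches $\mathcal I$.
4. For a seasonal drift, $C(s)=v\cos(\omega_0s)$ with $v,\omega_0>0$, we have $\mathcal I=0$. Convex weights stay bounded away from $0$, so signed weights improve on them by an unbounded factor.

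The integral $\mathcal I$ is the classical causal filtering error in white noise (Yovits and Jackson, 1955). The theorem shows that it also governs conformal prediction, and identifies when an average of ACI experts realises the optimal filter.

### 4.3 Average length

Call a procedure *valid* if $\limsup_T\langle\mathbf 1\{S_t>\hat q_t\}\rangle\le\alpha$. Its normalised excess length is
$$
\mathcal L(\hat q)=\frac{\langle2(\hat q_t)_+\rangle-\langle2q_t^*\rangle}{Q''(1-\alpha)\,\alpha(1-\alpha)\,\gamma}.
$$

**Theorem 4.3.** *Assume model (4), and that: (i) $\chi=1$ near $\theta^*$; (ii) $Q''>0$ on $(0,1)$; (iii) $\sup|\tau|$ is small enough. Then $\mathcal L-\mathcal E\to0$ for every expert with a positive rate and for calibrated AgACI. Every valid procedure satisfies $\liminf\mathcal L\ge0$. In the setting of Theorem 4.2(a), both lower bounds hold for valid procedures with $\mathcal L$ in place of $\mathcal E$.*

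For a Gaussian shift drift, the least excess length of a valid procedure with coverage feedback is thus, to first order,
$$
Q''(1-\alpha)\,\alpha(1-\alpha)\,\gamma\,\mathcal I .
$$
With no drift, $\mathcal E_k\to g_k/2$, which recovers the leading term in Theorem 3.1 of Zaffran et al. (2022).

## 5 Conclusion

For smooth conditional laws, moderate fluctuations and small rates, the performances of the ACI experts determine that of their combinations. With signed weights, the resulting guarantee is the best possible at first order. Under a small, slow stationary drift, convex weights reach the optimal constant exactly for completely monotone covariances.

Our constants depend on the shape of the grid, and we do not treat finite calibration sets. The remainder in (2) need not be negligible under large abrupt shifts. We claim validity only for calibrated AgACI, and optimality in length only for shift drifts.

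# Appendices

Appendix A proves the results of Sections 2 and 3. Appendices B, C and D prove Theorems 4.1, 4.2 and 4.3. Throughout, $\bar\ell_t=\mathbb E_t\ell_t$. This function is convex, with right derivative $F_t-\theta^*$.

## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 2.1

Let $B'$ bound $|w\cdot q_t|$ on $W$. The offset decreases when $d_t>B+B'$ and increases when $d_t<-B'$, so it is bounded. For any bounded sequence $(a_t)$, summation by parts gives
$$
\sum_{t\le T}\sqrt t\,(a_{t+1}-a_t)=O(\sqrt T). \tag{5}
$$
Taking $a_t=d_t$ proves validity. Taking $a_t=d_t^2$ gives $\sum_{t\le T}\hat u_td_t=O(\sqrt T)$. By convexity,
$$
\ell_t(\hat q_t)-\ell_t(w\cdot q_t)\le-\hat u_t(w_t-w)\cdot q_t-\hat u_td_t .
$$
The sum of the right side is at most $o(T)$, uniformly in $w$ and in the data. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.2

Call $t$ *regular* if $\delta_t\le r_0$. The constant $r_0\in(0,1)$ is chosen so small that $w\cdot q_t\in Q(\Theta_r)$ for all $w\in W$ at regular times. At those times all levels lie in $\Theta$. At the other times every bounded quantity is $O(\delta_t^3)$, so expansions with that remainder need only be checked at regular times.

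Put $h_{t,jk}=p_t(q_{t,K})(q_{t,j}-q_{t,k})^2$ at regular times, and $h_{t,jk}=0$ otherwise. We use two lemmas, proved in Appendices A.3 and A.4.

**Lemma A.1 (Disagreement).** *Under (i) and (ii),*
$$
\langle h_{t,jk}\rangle=2(R_j+R_k-2M_{jk})+O\big(\langle\delta_t^3\rangle+1/(\gamma T)\big).
$$

**Lemma A.2 (Tracking).** *Under (i)–(v), $\sup_t\|\theta_{t,k}-m_t\|_4=O(\sqrt\gamma)$ for every $k$.*

*Proof of Theorem 3.1.* A second-order expansion of $\bar\ell_t$ around $q_{t,K}$ gives
$$
\bar\ell_t(w\cdot q_t)=\sum_kw_k\bar\ell_t(q_{t,k})-\frac14\sum_{j,k}w_jw_kh_{t,jk}+O(\delta_t^3).
$$
Averaging and applying Lemma A.1 yields (2).

By (iii), $\delta_t=O(\sqrt\gamma+\max_k|\theta_{t,k}-m_t|)$. Lemma A.2 therefore gives $\langle\delta_t^3\rangle=O(\gamma^{3/2})$, and (3) follows from Proposition 2.1.

Finally, for $y\perp\mathbf 1$ and $t$ regular,
$$
-\tfrac14\sum_{j,k}y_jy_kh_{t,jk}=\tfrac12p_t(q_{t,K})(y\cdot q_t)^2\ge0 .
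$$
With Lemma A.1, this gives the semidefiniteness mentioned in Section 4.1. ∎

*Proof of Corollary 3.2.* We have $\Gamma=R_j-M_{jk}$. With weight $x$ on expert $k$ and $1-x$ on expert $j$,
$$
w^\top Mw=R_j-2x\Gamma+x^2(2\Gamma+R_k-R_j).
$$
Choose $x=\Gamma/(2\Gamma+R_k-R_j)$, which lies in $(0,\frac12]$, and apply (3).

If $\gamma_k=0$, then $\Gamma=\beta\gamma_j/4$, and $\beta\ge c$ by Lemma A.2. For large $T$, the two lemmas also give $2\Gamma+R_k-R_j=\frac12\langle h_{t,jk}\rangle+O(\gamma^{3/2})=O(\gamma)$. The gain is therefore at least a constant times $\gamma$. ∎

### A.3 Proof of Lemma A.1

Fix $j\ne k$. Extend $Q|_{\Theta_r}$ to a $\mathcal C^3$ function $\tilde Q$ on $\mathbb R$, and put $b_t=\tilde Q'(\theta_{t,K})$.

**A potential.** When both experts receive the same feedback, their levels move in the direction $(g_j,g_k)$. Every pair of levels can be written uniquely as $(x,y)=(v+g_js,\,v+g_ks)$. Define
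$$
\Phi(x,y)=(g_j-g_k)\int_0^s\big[\tilde Q(v+g_js')-\tilde Q(v+g_ks')\big]\,ds' .
$$
Differentiating in $s$ gives
$$
g_j\partial_x\Phi+g_k\partial_y\Phi=(g_j-g_k)\big(\tilde Q(x)-\tilde Q(y)\big). \tag{6}
$$
Moreover $\Phi=(x-y)^2N$, where
$$
N(x,y)=\int_0^1\!\!\int_0^1 a\,\tilde Q'\big(v+as\,(g_k+a'(g_j-g_k))\big)\,da'\,da .
$$
The function $N$ is $\mathcal C^2$, and $N(v,v)=\tilde Q'(v)/2$.

**One step.** Let $t$ be regular. We drop the index $t$ from the experts' variables, and write $\Phi_t=\Phi(\theta_j,\theta_k)$. At this point,
$$
\partial_x\Phi=(q_j-q_k)+\epsilon_x,\qquad \partial_y\Phi=-(q_j-q_k)+\epsilon_y,
$$
with $\epsilon_x,\epsilon_y=O(\delta_t^2)$. By (6), $g_j\epsilon_x+g_k\epsilon_y=0$. Along the next step, the Hessian of $\Phi$ is
$$
b_t\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+O(\delta_t).
$$
Since $\gamma\le\delta_t^2$, Taylor's formula gives
$$
\frac{\Phi_{t+1}-\Phi_t}\gamma=(q_j-q_k)(g_ju_j-g_ku_k)+g_j\epsilon_x(u_j-u_k)+\frac\gamma2b_t(g_ju_j-g_ku_k)^2+O(\delta_t^3).
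$$
By (ii), $u_j=u_k=u_K$ outside an event of conditional probability $O(\delta_t)$. The second term thus has conditional mean $O(\delta_t^3)$.

Expanding $\bar\ell_t$ at $q_j$ and at $q_k$ gives
$$
\begin{aligned}
(q_j-q_k)\,\mathbb E_tu_j&=\bar\ell_t(q_k)-\bar\ell_t(q_j)-\tfrac12h_{t,jk}+O(\delta_t^3),\\
(q_j-q_k)\,\mathbb E_tu_k&=\bar\ell_t(q_k)-\bar\ell_t(q_j)+\tfrac12h_{t,jk}+O(\delta_t^3).
\end{aligned}
$$
Consequently,
$$
\begin{aligned}
\frac{\mathbb E_t\Phi_{t+1}-\Phi_t}\gamma={}&-(g_j-g_k)\big(\bar\ell_t(q_j)-\bar\ell_t(q_k)\big)-\frac{g_j+g_k}2h_{t,jk}\\
&+\frac\gamma2(g_j-g_k)^2b_t\,\mathbb E_tu_K^2+O(\delta_t^3).
\end{aligned} \tag{7}
$$
This also holds at irregular times, because $\Phi$ is Lipschitz on the range of the levels.

**Averaging.** The left side of (7) averages to $O(1/(\gamma T))$. For the last main term, use
$$
u_K^2=\sigma^2+(1-2\alpha)u_K,\qquad
\tilde Q(\theta_{t+1,K})-\tilde Q(\theta_{t,K})=\gamma_Kb_tu_K+O(\gamma^2).
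$$
The second identity telescopes, and $g_K>0$. Hence $\gamma\langle b_tu_K^2\rangle=\gamma\beta+O(\langle\delta_t^3\rangle+1/T)$. Solving the average of (7) for $\langle h_{t,jk}\rangle$ gives, up to the stated remainder,
$$
\frac{\beta(\gamma_j-\gamma_k)^2-2(\gamma_j-\gamma_k)(R_j-R_k)}{\gamma_j+\gamma_k}=2(R_j+R_k-2M_{jk}).\qquad∎
$$

### A.4 Proof of Lemma A.2

The case $g_k=0$ is assumption (v). Otherwise let $e_t=\theta_{t,k}-m_t$ and $\xi_t=\mathbf 1\{S_t>Q(m_t)\}-\alpha$. We can write
$$
F_t(q_{t,k})-F_t(Q(m_t))=\lambda_te_t,\qquad c\le\lambda_t\le c'.
$$
For $|e_t|\le r$, this follows from (i)–(iii). For $|e_t|>r$, it follows from monotonicity and the boundedness of $e_t$. Therefore
$$
u_{t,k}=\xi_t-\lambda_te_t+\zeta_t, \tag{8}
$$
where $\zeta_t$ is the conditionally centred version of $u_{t,k}-\xi_t$.

Fix $t$. For $n\le\lceil1/\gamma\rceil$, put
$$
Y_n=\gamma_k\sum_{s=t}^{t+n-1}(\xi_s+\zeta_s)-(m_{t+n}-m_t).
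$$
Assumption (iv) and Burkholder's inequality give $\|Y_n\|_4=O(\sqrt\gamma)$. The variables $\tilde e_n=e_{t+n}-Y_n$ satisfy
$$
\tilde e_{n+1}=(1-\gamma_k\lambda_{t+n})\tilde e_n-\gamma_k\lambda_{t+n}Y_n .
$$
Hence $\|e_{t+n}\|_4\le(1-c\gamma_k)^n\|e_t\|_4+O(\sqrt\gamma)$. For $n=\lceil1/\gamma\rceil$, the contraction factor is at most $e^{-cg_k}<1$. Iterating over blocks, starting from (v), proves the lemma. ∎

## B Proof of Theorem 4.1

In model (4), put $\xi_t=\mathbf 1\{U_t>\theta^*\}-\alpha=\mathbf 1\{S_t>q_t^*\}-\alpha$. These variables are independent and centred, with variance $\sigma^2$. Define linear counterparts of the experts by
$$
X_{1,k}=0,\qquad X_{t+1,k}=X_{t,k}+\gamma_k(z_t-X_{t,k}+\xi_t). \tag{9}
$$

**Lemma B.1 (Linearisation).** *Model (4) satisfies (i)–(v) of Theorem 3.1, with $m_t=Q^{-1}(q_t^*)$. For fixed weights with sum $1$,*
$$
\mathcal E(w)=\frac{\langle(w\cdot X_t-z_t)^2\rangle}{\sigma^2\gamma}+O(\gamma^{1/4}).
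$$

We first prove the theorem. The idea is to let the best combination generate the drift. It parallels maximum-entropy spectral estimation from a bank of filters (Byrnes et al., 2000).

### B.1 Proof of the theorem

**Reduction to $g_1=0$.** If $g_1>0$, add an expert with $g_0=0$ and a large value $\rho_0$. Only the entry $\Sigma_{00}$ depends on $\rho_0$. Let $w^*$ be the original minimiser. Extended weights can be written $(w_0,(1-w_0)w^*+y)$ with $y\perp\mathbf 1$. The extended form is
$$
\Psi(\rho)+\rho_0w_0^2+y^\top\Sigma y+O\big(|w_0|+w_0^2+|w_0||y|\big),
$$
where the last term is a polynomial in $(w_0,y)$ that does not depend on $\rho_0$. For large $\rho_0$, the extended profile is thus non-degenerate, and its minimum lies in $[\Psi(\rho)-O(1/\rho_0),\Psi(\rho)]$.

It now suffices to treat $g_1=0$. After subtracting a constant from $\rho$, we may also assume $\Psi(\rho)=0$.

**Construction.** Let $w$ be the minimiser, so that $\Sigma w=0$. Define the drift recursively by $z_t=w\cdot X_t$ and (9). It is a function of the past scores. Put
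$$
G=\operatorname{diag}(g),\qquad\Pi=I-\mathbf 1w^\top,\qquad A=\Pi G .
$$
The vector $Y_t=\Pi X_t=X_t-z_t\mathbf 1$ lies in $w^\perp$, has first coordinate $-z_t$, and satisfies
$$
Y_{t+1}=(I-\gamma A)Y_t+\gamma\,\Pi g\,\xi_t . \tag{10}
$$
With $v_k=g_k\rho_k-g_k^2/2$, the definition of $\Sigma$ gives
$$
G\Sigma+\Sigma G=gg^\top+v\mathbf 1^\top+\mathbf 1v^\top . \tag{11}
$$
Multiply by $\Pi$ on the left and $\Pi^\top$ on the right. As $\Pi\mathbf 1=0$ and $\Sigma\Pi^\top=\Sigma$, we get
$$
A\Sigma+\Sigma A^\top=(\Pi g)(\Pi g)^\top . \tag{12}
$$

**Stability.** Let $\lambda\in\mathbb C$ be an eigenvalue of $A$ on $w^\perp$. A corresponding left eigenvector can be represented by some $y\in\mathbb C^K\setminus\{0\}$ with $\mathbf 1^\top y=0$. Then $y^\top\Pi=y^\top$, so $Gy-\lambda y$ annihilates $w^\perp$. Thus $Gy=\lambda y+\mu w$ for some $\mu$, and summing coordinates gives $\mu=g^\top y$.

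By (11) and $\Sigma w=0$,
$$
2\operatorname{Re}\lambda\;\bar y^\top\Sigma y=|\mu|^2 .
$$
If $\mu=0$, then $y$ is an eigenvector of $G$. The $g_k$ are distinct, so $y$ has a single non-zero coordinate, which contradicts $\mathbf 1^\top y=0$. Since $\bar y^\top\Sigma y>0$, we conclude that $\operatorname{Re}\lambda>0$.

**Covariance.** For small $\gamma$, the restriction of $(I-\gamma A)^n$ to $w^\perp$ therefore has norm $O(e^{-c\gamma n})$. By (10), $\sup_t\|Y_t\|_4=O(\sqrt\gamma)$, so $z_t$ is an admissible drift. A Riemann sum gives
$$
\lim_{\gamma\to0}\lim_{t\to\infty}\frac{\mathbb E\,Y_tY_t^\top}{\sigma^2\gamma}
=\int_0^\infty e^{-sA}(\Pi g)(\Pi g)^\top e^{-sA^\top}ds=\Sigma .
$$
The last equality follows from (12), because the columns of $\Sigma$ lie in $w^\perp$. Lemma B.1 now gives $\mathcal E_k\to\Sigma_{kk}=\rho_k$. ∎

### B.2 Proof of Lemma B.1

The conditional quantile function $Q+b\tau(z_t)\chi$ is $\mathcal C^3$, has derivative at least $Q'/2$, and equals $Q$ outside the support of $\chi$. This gives (i)–(iii), with $\Theta$ a neighbourhood of the convex hull of that support. Also,
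$$
m_t-\theta^*=O(|z_t|),\qquad m_t-\theta^*=z_t+O(z_t^2).
$$
The first bound and the independence of the $\xi_t$ give (iv) and (v). By Lemma A.2, $e_{t,k}=\theta_{t,k}-m_t$ is $O(\sqrt\gamma)$ in $L^4$.

The slope of $F_t\circ Q$ at $m_t$ is $1+O(|z_t|)$. In (8) we therefore have
$$
\lambda_t=1+O(|z_t|+|e_{t,k}|),\qquad\mathbb E\zeta_t^2\le\mathbb E|u_{t,k}-\xi_t|=O(\sqrt\gamma).
$$
The difference $D_t=\theta_{t,k}-\theta^*-X_{t,k}$ vanishes if $g_k=0$. Otherwise $D_1=0$ and
$$
D_{t+1}=(1-\gamma_k)D_t+\gamma_k\big[(1-\lambda_t)e_{t,k}+m_t-\theta^*-z_t\big]+\gamma_k\zeta_t .
$$
The bracket is $O(\gamma)$ in $L^2$, and the $\zeta_t$ are orthogonal. Hence $\|D_t\|_2=O(\gamma^{3/4})$.

Since $q_{t,k}-q_t^*=be_{t,k}+O(e_{t,k}^2+z_t^2)$, we obtain
$$
\|w\cdot q_t-q_t^*-b(w\cdot X_t-z_t)\|_2=O(\gamma^{3/4}).
$$
We also have $q_{t,k}-q_t^*=O(|e_{t,k}|)$, so $\|w\cdot q_t-q_t^*\|_4=O(\sqrt\gamma)$. It remains to insert these bounds into
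$$
\bar\ell_t(q)-\bar\ell_t(q_t^*)=\frac{(q-q_t^*)^2}{2b}+O\big(|q-q_t^*|^3+|z_t|^3\big).\qquad∎
$$

## C Proof of Theorem 4.2

We use the Kolmogorov–Szegő formula. If the spectral measure of a stationary sequence has absolutely continuous part $s(\lambda)\,d\lambda/2\pi$, its mean squared one-step linear prediction error from the infinite past is $\exp\big(\frac1{2\pi}\int_{-\pi}^\pi\log s\big)$.

### C.1 Proof of (a)

Fix $\varepsilon>0$ and put $J=(1+\varepsilon)/\sigma^2$. We may assume $\mathcal E\le\mathcal I+1$. Let $\eta>0$ be small, let $\psi$ be the projection onto $[-\eta,\eta]$, and put $\hat z_t=(\hat q_t-Q(\theta^*))/b$.

When $|z_t|\le\eta$, we have $\tau(z_t)=z_t$, and $\bar\ell_t$ has curvature $(1+O(\eta))/b$ within distance $b\eta$ of $q_t^*$. By convexity,
$$
\bar\ell_t(\hat q_t)-\bar\ell_t(q_t^*)\ge(1-\varepsilon)\frac b2\,\psi(z_t-\hat z_t)^2\,\mathbf 1\{|z_t|\le\eta\}. \tag{13}
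$$
Note also that $\mathbb P(|z_t|>\eta)=O(\gamma^2)$.

**Information in one observation.** Given $z_t=z$, the variable $Q^{-1}(S_t)$ has a density $\pi_z$ that is bounded above and below. Its derivative in $z$ is bounded and continuous. At $z=0$,
$$
\pi_0=1,\qquad\partial_z\pi_z=-\phi',\qquad\text{where }\phi=b\chi/Q'\text{ and }\phi(\theta^*)=1 .
$$
If this variable is censored to $[\theta^*-\eta,\theta^*+\eta]$, its Fisher information at $z=0$ is
$$
\frac{\phi(\theta^*-\eta)^2}{1-\alpha-\eta}+\int_{\theta^*-\eta}^{\theta^*+\eta}\phi'^2+\frac{\phi(\theta^*+\eta)^2}{\alpha-\eta}.
$$
This tends to $1/\sigma^2$ as $\eta\to0$. By continuity, for small $\eta$ the censored information is at most $J$ whenever $|z|\le\eta$.

Call step $t$ *typical* if $|z_t|\le\eta$ and all $K+1$ thresholds lie in the interior of $Q([\theta^*-\eta,\theta^*+\eta])$. At a typical step, coverage feedback is a function of the censored variable, so its information is at most $J$. At any step, the information is bounded by a constant $c$. The expected information at step $t$ is therefore at most
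$$
J_t=J+c\,\mathbb P(t\text{ is not typical}).
$$
Lemma A.2 controls the experts' thresholds. Inequality (13) and $\mathcal E\le\mathcal I+1$ control $\hat q_t$. Markov's inequality then gives
$$
\langle J_t-J\rangle=O(\gamma). \tag{14}
$$

For full feedback, the information at $z=0$ is $\int_0^1\phi'^2$. The piecewise linear function with values $0,1,0$ at $0,\theta^*,1$ has $\int\phi'^2=1/\sigma^2$. Shrink its support slightly, replace it by $b/Q'$ on a short interval around $\theta^*$, and smooth the corresponding $\chi$. This gives $\chi=1$ near $\theta^*$ and $\int\phi'^2<J$. For this $\chi$, call $t$ typical when $|z_t|\le\eta$. The bound by $J_t$ and (14) hold again, and the rest of the proof covers both cases.

**A van Trees inequality.** We adapt the argument in Gill and Levit (1995). Fix $t$ and write $(z_1,\dots,z_t)^\top=DV$, with $D$ deterministic and $V$ standard Gaussian in $\mathbb R^t$. For $a\in\mathbb R^t$, let $\mathcal S$ be the derivative in $V$, in direction $a$, of the joint log-density of $V$ and the feedback before time $t$.

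Given $V$ and the procedure's random seed, the successive likelihood scores are martingale differences. Hence
$$
\mathbb E\mathcal S^2\le|a|^2+\sum_{s<t}J_s(Da)_s^2 .
$$
Integration by parts in $V$ gives
$$
(Da)_t\,\mathbb P(|z_t-\hat z_t|<\eta)=-\mathbb E\big[\psi(z_t-\hat z_t)\,\mathcal S\big].
$$
Put $x_t=\mathbb E\psi(z_t-\hat z_t)^2$. By the Cauchy–Schwarz and Markov inequalities,
$$
x_t\ge\Big(1-\frac{x_t}{\eta^2}\Big)^2P_t,\qquad P_t=\sup_{a\ne0}\frac{(Da)_t^2}{|a|^2+\sum_{s<t}J_s(Da)_s^2}.
$$
Here $P_t$ is the conditional variance of $z_t$ given the $z_s$, $s<t$, observed in independent Gaussian noises of variances $1/J_s$. In particular $P_t=O(\gamma)$, and so $x_t\ge(1-O(\gamma))P_t$.

**Summing over time.** Let $C_T$ be the covariance matrix of $z_1,\dots,z_T$. A Gaussian covariance determinant is the product of the successive prediction variances. Since $J_t\ge J$,
$$
\prod_{t\le T}(1+J_tP_t)=\det\big(I+C_T^{1/2}\operatorname{diag}(J_t)\,C_T^{1/2}\big)\ge\det(I+JC_T).
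$$
The spectral density of $(z_t)$ is $\sigma^2\sum_{l\in\mathbb Z}f((\lambda+2\pi l)/\gamma)$, which is at least $\sigma^2f(\lambda/\gamma)$. Prediction from a finite past is no better than from the infinite past. As $J\sigma^2\ge1$, the Kolmogorov–Szegő formula yields
$$
\langle J_tP_t\rangle\ge\frac1T\log\det(I+JC_T)\ge\frac\gamma{2\pi}\int_{|\omega|<\pi/\gamma}\log(1+f)=\gamma(\mathcal I-o(1)).
$$
By (14), $\langle J_tP_t\rangle=J\langle P_t\rangle+O(\gamma^2)$. With (13), this gives $\liminf\mathcal E\ge\frac{1-\varepsilon}{1+\varepsilon}\mathcal I$. Both claims follow because $\varepsilon$ is arbitrary. ∎

### C.2 Proof of (b)

By (9), $X_{t,k}=\sum_{n=1}^{t-1}\gamma_k(1-\gamma_k)^{n-1}(z_{t-n}+\xi_{t-n})$, and the $\xi_t$ are independent of $Z$. Lemma B.1 and a Riemann sum give $\mathcal E(w)\to\mathcal R(w)=\mathcal R[\varphi_w]$, where
$$
\varphi_w(s)=\sum_kw_kg_ke^{-g_ks},\qquad
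\mathcal R[\varphi]=\mathbb E\Big(Z_0-\int_0^\infty\varphi(s)Z_{-s}\,ds\Big)^2+\int_0^\infty\varphi^2 .
$$
This depends on $Z$ only through $C$. Fixed combinations have coverage feedback, so (a) gives $\mathcal R(w)\ge\mathcal I$.

The functional $\mathcal R[\cdot]$ is continuous on $L^1\cap L^2(0,\infty)$. The functions $e^{-gs}$, with $g>0$ in $\bigcup_nG_n$, span a dense subspace. Indeed, an annihilating functional is given by an element of $L^\infty+L^2$ whose Laplace transform vanishes, so it is zero. The weight on the rate $0$ is free, so every element of this span is some $\varphi_w$. It remains to show that $\inf_\varphi\mathcal R[\varphi]\le\mathcal I$.

Let $\bar Z_i$ be the average of $Z$ over $[i\Delta,(i+1)\Delta]$. Let $Y_i$ be $\bar Z_i$ plus independent white noise of variance $1/\Delta$. For the step function equal to $a_i/\Delta$ on $[(i-1)\Delta,i\Delta)$, with finitely many $a_i\neq0$,
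$$
\mathcal R[\varphi]=\mathbb E\Big(Z_0-\sum_{i\ge1}a_iY_{-i}\Big)^2 .
$$
The spectral density $s_\Delta$ of $\bar Z$ satisfies $\Delta s_\Delta(\Delta\omega)\le\sum_lf(\omega+2\pi l/\Delta)$. Using $\log(1+x+y)\le\log(1+x)+y$, we get
$$
\frac1{2\pi}\int_{-\pi}^\pi\log(1+\Delta s_\Delta)\le\Delta\Big(\mathcal I+\frac1{2\pi}\int_{|\omega|>\pi/\Delta}f\Big).
$$
By the Kolmogorov–Szegő formula, the least error in predicting $\bar Z_0$ linearly from $Y_{-1},Y_{-2},\dots$ is thus at most $\Delta^{-1}\big(e^{\Delta(\mathcal I+o(1))}-1\big)$. As $\Delta\to0$, this tends to $\mathcal I$, and $\|\bar Z_0-Z_0\|_2\to0$. ∎

### C.3 Proof of (c)

**Spectra generated by convex weights.** The interlacing argument below is classical in Wiener–Hopf theory; see Rogers (1983). For convex weights $w$, let $h_1<\dots<h_p$ be the positive rates that carry positive weights, and call these weights $w_1,\dots,w_p$. Put
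$$
H(s)=1-\sum_l\frac{w_lh_l}{s+h_l}.
$$
We have $H(0)\ge0$. The signs of $H$ near its poles show that
$$
H(s)=\prod_l\frac{s+\kappa_l}{s+h_l},\qquad0\le\kappa_1<h_1<\dots<\kappa_p<h_p . \tag{15}
$$
Partial fractions in $\omega^2$ then give
$$
|H(i\omega)|^{-2}=1+f_w(\omega),\qquad f_w(\omega)=\sum_l\frac{a_l}{\omega^2+\kappa_l^2},
$$
where $a_l>0$ by interlacing.

Conversely, start from any such sum. The function $x\mapsto1+\sum_la_l/(x+\kappa_l^2)$ has zeros $-h_l^2$ that interlace as in (15). The product (15) has negative residues and is non-negative at $0$, so it comes from convex weights on $\{0,h_1,\dots,h_p\}$.

**An identity for the risk.** By the spectral representation of $Z$ and Plancherel's formula,
$$
\mathcal R(w)=\frac1{2\pi}\int\big(|H|^2f+|1-H|^2\big)d\omega+\int|H|^2d\nu,
$$
with $H$ evaluated at $i\omega$. Put $y=(1+f)/(1+f_w)$. Then
$$
|H|^2f+|1-H|^2=\log(1+f)+(y-1-\log y)+\big[\log|H|^2+2\operatorname{Re}(1-H)\big].
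$$
Against $d\omega/2\pi$, the two terms in the bracket integrate to $\sum_l(\kappa_l-h_l)$ and $\sum_lw_lh_l$. These cancel, as the coefficient of $1/s$ in (15) at infinity shows. Therefore
$$
\mathcal R(w)-\mathcal I=\frac1{2\pi}\int(y-1-\log y)\,d\omega+\int\frac{d\nu}{1+f_w}. \tag{16}
$$
Both terms are non-negative. The first is the Itakura–Saito divergence between $1+f$ and $1+f_w$.

**Sufficiency.** If $C$ is completely monotone, then
$$
f(\omega)=\int_{(0,\infty)}\frac{2\kappa}{\kappa^2+\omega^2}\,\mu(d\kappa),
$$
and $\nu$ is concentrated at $0$. Discretising $\mu$ gives convex weights for which $\|f-f_w\|_{L^1}$ is arbitrarily small. Since
$$
y-1-\log y\le\frac{(y-1)^2}y\le|f-f_w|,
$$
the first term of (16) is arbitrarily small.

Now move the weight of the rate $0$ to a small positive rate. This makes $H(0)=0$ and removes the second term. By dominated convergence, the rest of $\mathcal R(w)$ changes arbitrarily little. Finally, $\varphi_w$ depends continuously in $L^1\cap L^2$ on the positive rates, so these can be moved into $\bigcup_nG_n$.

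**Necessity.** Suppose that $\mathcal R(w^n)\to\mathcal I$ for convex weights $w^n$. By (16), $f_{w^n}\to f$ almost everywhere along a subsequence. For $\omega\ne0$, write
$$
f_{w^n}(\omega)=\int_{[0,\infty]}\frac{1+x}{\omega^2+x}\,\mu_n(dx),
$$
with $\mu_n$ finite and positive. The integrand is continuous on the compact space $[0,\infty]$, and is at least $\min(1,\omega^{-2})$. Convergence at a single $\omega$ therefore bounds the masses of the $\mu_n$.

Along a further subsequence, $\mu_n$ converges weakly to some $\mu_\infty$. Then $f_{w^n}$ converges at every $\omega\ne0$ to the corresponding finite integral, which equals $f$ almost everywhere. As $f$ is integrable, $\mu_\infty$ has no mass at $0$ or at $\infty$. So $f$ is a positive mixture of centred Cauchy densities, with finite total mass.

Fatou's lemma, applied to the last term of (16), shows that $\nu$ is concentrated at $0$. Taking Fourier transforms, $C$ is completely monotone. ∎

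## D Proof of Theorem 4.3

Define
$$
\Lambda_t(q)=(q-q_t^*)-b\,\big(F_t(q)-\theta^*\big).
$$
By (i), $F_t(q_t^*+e)=Q^{-1}(Q(\theta^*)+e)$ for $e$ in a fixed neighbourhood of $0$. Taylor's formula gives
$$
\Lambda_t(q_t^*+e)=\frac{Q''(\theta^*)}{2b^2}e^2+O(|e|^3)=\frac{Q''(\theta^*)}b\big[\bar\ell_t(q_t^*+e)-\bar\ell_t(q_t^*)\big]+O(|e|^3). \tag{17}
$$

**Length of the calibrated procedures.** Let $e_t=\hat q_t-q_t^*$. For an expert with a positive rate, and for calibrated AgACI, the miss frequency tends to $\alpha$. Hence $\langle e_t\rangle=\langle\Lambda_t(\hat q_t)\rangle+o(1)$ as $T\to\infty$. Also $(\hat q_t)_+-\hat q_t=O(|e_t|^3)$, because $q_t^*$ is bounded away from $0$. By (17), it suffices to prove
$$
\limsup_T\langle|e_t|^3\rangle=O(\gamma^{3/2}).
$$
For an expert, this follows from Lemma A.2.

For calibrated AgACI, write $e_t=e_t'+d_t$. Since $W$ is bounded, Lemma A.2 gives $\|e_t'\|_4=O(\sqrt\gamma)$. As in Appendix A.4, $\mathbb E_t\hat u_t=-\lambda_te_t$ with $c\le\lambda_t\le c'$. Moreover,
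$$
\sqrt t\,\big(|d_{t+1}|^3-|d_t|^3\big)=3d_t|d_t|\hat u_t+O(t^{-1/2}).
$$
Applying (5) with $a_t=|d_t|^3$ gives $\langle\lambda_td_t|d_t|(d_t+e_t')\rangle=O(T^{-1/2})$. Thus
$$
c\,\langle|d_t|^3\rangle\le c'\langle d_t^2|e_t'|\rangle+O(T^{-1/2}).
$$
Young's inequality yields $\langle|d_t|^3\rangle=O(\gamma^{3/2}+T^{-1/2})$, as required.

**Lower bounds.** Replacing $\hat q_t$ by $(\hat q_t)_+$ changes neither the misses, the feedback nor the length. We may thus assume $\hat q_t\ge0$. Validity gives $\langle e_t\rangle\ge\langle\Lambda_t(\hat q_t)\rangle-o(1)$.

By (ii) and (iii), $Q+b\tau(z_t)\chi$ is convex on $[0,1]$. So $F_t$ is concave on $[0,\infty)$, and $\Lambda_t$ is convex there, with minimum $0$ at $q_t^*$. This proves $\liminf\mathcal L\ge0$.

By convexity and (17), the function $b\Lambda_t/Q''(\theta^*)$ satisfies inequality (13) in place of $\bar\ell_t-\bar\ell_t(q_t^*)$. That inequality is the only property of the loss used in Appendix C.1. The same proof therefore gives both lower bounds for $\mathcal L$. ∎
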